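# Efficient Private Simulation of Arbitrary Learning Algorithms over Dense Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensitive dataset is rarely used to train only one model, and the training algorithms are rarely designed for privacy. General methods for making them differentially private take exponential time, need an exact optimization oracle, or lose a constant factor in error. We show that all three costs can be avoided when the data distribution is dense with respect to a samplable prior. We give a polynomial-time, purely differentially private mechanism that receives $T$ adaptively chosen algorithms, each using $m$ records. For each algorithm, it publishes a generator of synthetic data on which that algorithm performs as it does on real data. It needs $\mathrm{poly}(m)\log T$ records, whatever the dimension. In particular, public unlabeled data suffice to make every efficient classification learner private, including improper agnostic learners, with arbitrarily small additive loss. This answers a question of Block et al. [BBD+24] without their assumption of exact empirical risk minimization. We also obtain oracle-efficient private learning under generalized smoothness, as asked by Blanchard, Shetty and Rakhlin [BSR26]. Our reduction for a single learner can be made replicable as well.

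## 1 Introduction

Differentially private learners are usually designed one at a time, by finding the places in a non-private algorithm where noise can be added. The work must be repeated for each new algorithm, and each training run spends more of the privacy budget. It would be preferable to privatize the data and leave the algorithms unchanged.

For arbitrary distributions, cryptography stands in the way. Kasiviswanathan et al. [KLN+11] asked whether every efficiently learnable class has an efficient private learner. Bun and Zhandry [BZ16] gave a negative answer, assuming a form of order-revealing encryption. Even for counting queries, efficient private mechanisms need roughly $\sqrt T$ records for $T$ queries if one-way functions exist [Ull13].

Public unlabeled data remove the statistical obstacles to private learning [BNS15, ABM19], but the general algorithms take exponential time. Block et al. [BBD+24] ask whether this overhead is necessary when non-private learning is tractable. They show that it is not when *exact empirical risk minimization* (ERM) is tractable. This leaves out the typical efficient agnostic learner. For instance, ERM for halfspaces is NP-hard, although halfspaces can be learned agnostically under the Gaussian in polynomial time at any fixed accuracy [KKMS08].

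Teacher–student methods [PAE+17, BTT18] do accept an arbitrary learner. In the agnostic setting, however, they guarantee only a constant multiple of the optimal error, and they are inconsistent in general [LZCW21].

We therefore ask: *If the data are dense in a public distribution, can every efficient learner be made private, efficiently and without losing accuracy? Can one small dataset support many such learners?*

We show that both answers are yes. We assume nothing about the learners beyond the ability to run them and to evaluate a bounded loss.

### 1.1 Main Results

**Efficient Private Synthesis for Arbitrary Algorithms.** Let $\mu$ be a prior from which we can sample. A distribution $\mathcal D$ is *$\lambda$-dense* in $\mu$ if $\mathcal D(A)\le\mu(A)/\lambda$ for every set $A$. A *query* is any randomized program that maps $m$ records to $[0,1]$. For example, it may train a model on $m-1$ records and return the loss on the last one.

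**Theorem 1.1** (Informal version of Theorems 3.1 and 3.2). *There is an $\varepsilon$-differentially private mechanism that receives $T$ adaptively chosen queries and publishes a synthetic data generator after each. Suppose $\mathcal D$ is $\lambda$-dense in $\mu$. Then, with probability at least $1-\beta$, replacing any prefix of a query's inputs by synthetic records changes its expectation by at most $\alpha$. The mechanism uses*
$$\mathrm{poly}\big(m,\lambda^{-1},\alpha^{-1},\log(1/\beta)\big)\cdot\varepsilon^{-1}\log(2T)$$
*records and runs in polynomial time.*

The dependence on $T$ is optimal, already for $m=1$ and without privacy [Huh26].

**Private Learning with Public Unlabeled Data.** For a single learner that uses $m$ examples, $\tilde O\big(m^3(\alpha^{-2}+(\alpha\varepsilon)^{-1})\big)$ private examples suffice (Theorem 3.4). On each distribution, our output has loss at most $\alpha$ above that learner's expected loss on the same distribution. Hence, given unlabeled data or a sampler for the marginal, efficient agnostic learning and efficient private agnostic learning are equivalent (Corollary 3.5). The same argument answers the question of [BSR26] (Theorem 3.6).

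**Replicability Guarantee.** With polynomially more data, the reduction for a single learner returns the same model on two independent datasets with high probability (Theorem 5.1).

### 1.2 Technical Overview

We start from the key idea of Huh's non-private mechanism for adaptive linear queries [Huh26]. The density of $\mathcal D$ is a vector of bounded norm in $L_2(\mu)$. It can be approximated by a sum of past queries, with a term added only when the approximation is caught making an error. The norm bound limits the number of terms. The sum can therefore be evaluated at random points of the prior, and the interaction has a short transcript over which to take a union bound.

Applying this idea directly to $m$-tuples costs $\lambda^{-m}$. A hybrid argument avoids that cost. If a query distinguishes real tuples from synthetic ones, then some fixing of all but one of its arguments distinguishes single records. But the fixed arguments include real records, and adding this function to the sketch would publish them.

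Our main step replaces those records by public points, one position at a time. The value of a partly fixed input is an average over the next record. By density, a short list of draws from $\mu$ contains a point that is nearly as good as this average. We select such a point with the exponential mechanism, scoring each candidate on many disjoint blocks of private data. The entire selection is a short sequence of list indices, so a union bound over transcripts lets all positions share the same blocks.

The result is a public function of one record that separates real from synthetic data. We add it to the sketch. The $L_2$ argument then bounds the number of updates by $O(m^2/(\lambda\alpha^2))$, independently of $T$ and the dimension.

### 1.3 Related Work

Lazy updates combined with the sparse vector technique underlie Private Multiplicative Weights [HR10] and its additive variants [GRU12]. Extensions to convex minimization queries [Ull15] and arbitrary estimators [FS17] have polylogarithmic dependence on $T$ but take time exponential in the dimension. Feldman and Ghazi [FG17] reduce $m$-wise queries to linear queries under a density condition, at a cost exponential in $m$.

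The closest general results on private learning are [BTT18, LZCW21, BBD+24], discussed above. Racca, Sanyal and Singhal [RSS26] give private agnostic learners for Gaussian halfspaces, with less sample overhead than our reduction. Afzali et al. [AAB+26] give a black-box reduction for distribution classes that are learnable in total variation. Dense distributions need not be learnable in that sense.

Several of our ingredients are established. Building a model of a distribution from its distinguishers appears in [TTV09], and hybrid arguments extend such models to multiple samples [DKR+21]. Our substitution step combines the method of conditional expectations with subsample-and-aggregate [NRS07] and the exponential mechanism [MT07]. Finding a smooth sample among draws from the prior is the idea of the coupling in [HRS21]. Private selection among public candidates is also used by Private Evolution [LGK+24].

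### 1.4 Organization

Section 2 defines the problem. Section 3 gives the mechanism and its guarantees, and §4 explains the analysis. Section 5 treats replicability, and §6 lists limitations. The appendices contain all proofs.

## 2 Preliminaries

**Notation.** Records lie in a domain $\mathcal I$, and all sets and functions are assumed measurable. We write $[m]=\{1,\dots,m\}$, $a_+=\max\{a,0\}$ and $\phi(P)=\mathbb E_{z\sim P}\,\phi(z)$. Inner products and norms are those of $L_2(\mu)$. Throughout, $\alpha,\varepsilon\in(0,1]$ and $\beta\in(0,1/2]$. Real arithmetic and draws from standard noise distributions take unit time.

> **Game 1: Adaptive Synthesis Game**
>
> 1. The mechanism receives $S\sim\mathcal D^M$. The analyst may know $\mathcal D$ but does not see $S$.
> 2. For $t\in[T]$, the analyst submits a query $F_t$, and the mechanism publishes a sampler for a distribution $P_t$ on $\mathcal I$.

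### 2.1 Problem Setting: Private Synthesis for Adaptive Algorithms

A query is a program $F(z_1,\dots,z_m;\omega)\in[0,1]$ with random coins $\omega$. For a distribution $P$ and $0\le i\le m$, define the hybrid value
$$H_i(F,P)=\mathbb E\,F(Z_1,\dots,Z_i,X_{i+1},\dots,X_m;\omega),$$
where all $Z_j\sim P$ and $X_j\sim\mathcal D$ are independent. Thus $H_0$ is the value on real data, and $H_m$ is the value on synthetic data.

**Definition 2.1** (Accuracy). A mechanism is *$(\alpha,\beta)$-accurate* on $\mathcal D$ if, for every analyst, with probability at least $1-\beta$,
$$|H_i(F_t,P_t)-H_0(F_t,P_t)|\le\alpha\qquad\text{for all }t\in[T],\ i\in[m].$$

**Definition 2.2** (Privacy). A mechanism is *$\varepsilon$-differentially private* ($\varepsilon$-DP) if, for every analyst and every dataset, replacing one record changes the probability of any set of transcripts by a factor of at most $e^\varepsilon$.

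**A Bounded-$L_2$ Formulation.** Following [Huh26], we assume only that $w=d\mathcal D/d\mu$ exists and that
$$\|w\|\le\rho\tag{2.1}$$
for a known $\rho\ge1$. A $\lambda$-dense distribution satisfies this with $\rho=\lambda^{-1/2}$. Our privacy guarantees do not depend on (2.1).

**The Sparse Vector Technique.** The algorithm $\mathsf{AboveThreshold}$ receives a threshold $\theta$ and a stream of at most $N$ statistics. Each statistic changes by at most $s$ when one record is replaced. The algorithm adds Laplace noise of scale $2s/\varepsilon$ to $\theta$ and of scale $4s/\varepsilon$ to each statistic. It outputs $\bot$ until a noisy statistic reaches the noisy threshold, and then outputs $\top$ and halts.

This algorithm is $\varepsilon$-DP [DR14, Theorem 3.23]. By Laplace tail bounds, with probability at least $1-\beta$, the combined noise in every comparison has magnitude at most
$$8s\,\varepsilon^{-1}\ln(2N/\beta).\tag{2.2}$$

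### 2.2 Application: Private Learning with Public Unlabeled Data

A *learner* $\mathcal A$ is any randomized map from tuples of records to hypotheses. We assume that it halts within its time bound and returns a hypothesis on every input. This can be enforced with a clock and a default output. For a loss $\ell(h,z)\in[0,1]$, let $L_{\mathcal D}(h)=\mathbb E_{z\sim\mathcal D}\,\ell(h,z)$.

Consider the query $F=\ell(\mathcal A(z_1,\dots,z_{m-1};\omega),z_m)$. Then $H_0$ is the expected loss of $\mathcal A$ trained on real data. The value $H_{m-1}$ is its expected loss *on the real population* when it is trained on synthetic data. Definition 2.1 keeps the two within $\alpha$.

For supervised learning, let $\mathcal I=\mathcal X\times\mathcal Y$ with $\mathcal Y$ finite. Pairing a public unlabeled example with a uniform label gives a prior $\mu$ in which $\mathcal D$ is $1/|\mathcal Y|$-dense. This holds for every marginal and every labeling rule. If the private marginal is only $\sigma$-dense in the public one, then $\mathcal D$ is $\sigma/|\mathcal Y|$-dense in $\mu$.

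## 3 Private Mechanism via Substitution and Lazy Updates

**The Substitution Subroutine.** Let $B_1,\dots,B_{r+1}$ be independent random variables, called *slots*, and let $\Psi(B_1,\dots,B_{r+1})\in[0,1]$. A *block* is one independent copy of all the slots. The subroutine fixes the first $r$ slots to public values while approximately preserving the expectation of $\Psi$ from below.

> **Algorithm 1:** $\mathsf{Subst}$
>
> **Input:** $\Psi$, blocks $(B^j_1,\dots,B^j_{r+1})_{j\in[k]}$, public lists $C_1,\dots,C_r$ of length $K$, and $\eta>0$.
>
> 1. For $i=1,\dots,r$, choose $b_i$ among the entries $b$ of $C_i$ with probability proportional to
> $$\exp\Big(\frac\eta k\sum_{j=1}^k\Psi(b_1,\dots,b_{i-1},b,B^j_{i+1},\dots,B^j_{r+1})\Big).$$
> 2. Return $(b_1,\dots,b_r)$.

Running $\mathsf{Subst}$ *with error $a$ and failure probability $\beta$* means using the parameters
$$\begin{gathered}\tau=\frac a{3r},\qquad K=\Big\lceil\frac{\rho^2}{\tau^2}\ln\frac{4r}\beta\Big\rceil,\qquad\Lambda=\ln\frac{4rK}\beta,\\ \eta=\frac{3r\Lambda}a,\qquad k\ge36r^2\Lambda\Big(\frac1{a^2}+\frac1{a\varepsilon}\Big).\end{gathered}\tag{3.1}$$

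**Overview of $\mathcal M_{\mathsf{Syn}}$.** Set
$$\gamma=\frac\alpha{10m},\qquad U=\Big\lceil\frac{\rho^2}{\gamma^2}\Big\rceil,\qquad\beta'=\frac\beta{4U},\qquad R=\Big\lceil\frac{\rho^2}{\gamma^2}\ln\frac1\gamma\Big\rceil .$$
After $u$ updates, the *sketch* is a function $y=1+\psi_1+\dots+\psi_u$, where each $\psi_j:\mathcal I\to[-1,1]$ is stored as a program.

The sketch defines a sampler. Draw $z\sim\mu$ and accept it with probability $y(z)_+/(u+1)$. If $R$ trials all fail, return a fresh draw from $\mu$. We write $P_y$ for the output distribution.

To check a query $F$, the mechanism runs one *test* for each $f\in\{F,1-F\}$ and $i\in[m]$. The test concerns the gap $g(f,i)=H_{i-1}(f,P_y)-H_i(f,P_y)$. With $Z_j\sim P_y$ and $X_j\sim\mathcal D$, define
$$\Psi_{f,i}=\tfrac12\big(1+f(Z_{<i},X_i,X_{>i};\omega)-f(Z_{<i},Z_i,X_{>i};\omega)\big).\tag{3.2}$$
Then $\Psi_{f,i}\in[0,1]$ and $2\,\mathbb E\Psi_{f,i}-1=g(f,i)$.

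We arrange the arguments of $\Psi_{f,i}$ into slots as follows.

- The first slot is $(\omega,Z_{<i})$. Its list consists of independent draws from its own distribution.
- The next slots are $X_{i+1},\dots,X_m$. Their lists consist of independent draws from $\mu$.
- We add $i-1$ constant slots, so that $r=m$.
- The last slot, which is not substituted, is $(X_i,Z_i)$.

A block is formed from $m$ private records, fresh coins and fresh draws from $P_y$. Let
$$k_1=\big\lceil16(\gamma^{-2}+(\gamma\varepsilon)^{-1})\ln(4mT/\beta')\big\rceil,$$
and let $k_2$ be the least $k$ allowed by (3.1) for $r=m$, error $\gamma$ and failure probability $\beta'$.

> **Algorithm 2:** $\mathcal M_{\mathsf{Syn}}$
>
> 1. Split $S$ into test batches $S_0,\dots,S_{U-1}$ of $mk_1$ records each and update batches $S'_0,\dots,S'_{U-1}$ of $mk_2$ records each.
> 2. Set $y\gets1$ and $u\gets0$. Start $\mathsf{AboveThreshold}$ with $\theta=8\gamma$ and $s=2/k_1$.
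> 3. For $t\in[T]$, receive $F_t$ and do the following.
>    - **(a)** If $u=U$, go to (e).
>    - **(b)** Go through the $2m$ tests $(f,i)$ in a fixed order. For each, submit the average of $2\Psi_{f,i}-1$ over the $k_1$ blocks formed from $S_u$. Stop at the first $\top$. If there is none, go to (e).
>    - **(c)** Run $\mathsf{Subst}$ on this $\Psi_{f,i}$, with blocks formed from $S'_u$, error $\gamma$ and failure probability $\beta'$. It returns values $\omega,z_{<i},z_{>i}$. Set $\phi(z)=f(z_{<i},z,z_{>i};\omega)$.
>    - **(d)** Let $\hat p$ be the mean of $\phi$ on $\lceil\gamma^{-2}\ln(2/\beta')\rceil$ draws from $P_y$. Set $y\gets y+\phi-\min\{1,\hat p+2\gamma\}$ and $u\gets u+1$. Restart $\mathsf{AboveThreshold}$ and return to (a).
>    - **(e)** Publish the sketch, so that $P_t=P_y$.

**Accuracy and Efficiency of $\mathcal M_{\mathsf{Syn}}$.** The following two theorems are proved in Appendix B.

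**Theorem 3.1. [Computational Efficiency]** *On every execution, $\mathcal M_{\mathsf{Syn}}$ uses $T\cdot\mathrm{poly}(m,\rho,\alpha^{-1},\varepsilon^{-1},\log(T/\beta))$ query evaluations, prior draws and other operations. One draw from a published sampler takes at most $R+1$ prior draws and $RU$ query evaluations.*

**Theorem 3.2. [Privacy and Sample Efficiency]** *The mechanism $\mathcal M_{\mathsf{Syn}}$ is $\varepsilon$-DP. It is $(\alpha,\beta)$-accurate on every $\mathcal D$ satisfying (2.1), and its sample size is*
$$M=O\Big(\rho^2\Big(\frac{m^5}{\alpha^4}+\frac{m^4}{\alpha^3\varepsilon}\Big)\Big(m^2\log\frac{m\rho}{\alpha\beta}+\log T\Big)\Big).$$

No black-box reduction can avoid running time polynomial in $1/\lambda$, even with approximate privacy, which allows an additive $\delta$ in Definition 2.2. The proof is in Appendix D.

**Proposition 3.3. [Lower Bound]** *Let $M$ and $1/\lambda$ be positive integers. There is a family of problems, each with a distribution that is $\lambda$-dense in a uniform prior and a loss given by an oracle, on which a one-sample learner has loss zero. Any $(1,\frac1{16M})$-DP algorithm that uses $M$ samples and attains loss below $1$ with probability at least $1/2$ on each problem makes at least $\frac3{16\lambda}-1$ oracle calls in the worst case.*

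**Efficient Private Learning.** One call to $\mathsf{Subst}$ suffices for a single learner. The next three results are proved in Appendix A.

**Theorem 3.4. [Black-box Private Learning]** *Let $\mathcal A$ be any learner using $m$ examples. There is an $\varepsilon$-DP algorithm that uses*
$$M=O\Big(m^3\Big(\frac1{\alpha^2}+\frac1{\alpha\varepsilon}\Big)\log\frac{m\rho}{\alpha\beta}\Big)$$
*private examples and returns an output $h$ of $\mathcal A$. For every $\mathcal D$ satisfying (2.1), with probability at least $1-\beta$,*
$$L_{\mathcal D}(h)\le\mathbb E_{X\sim\mathcal D^m,\,\omega}\,L_{\mathcal D}(\mathcal A(X;\omega))+\alpha .$$
*It makes $\mathrm{poly}(m,\rho,\alpha^{-1},\varepsilon^{-1},\log(1/\beta))$ calls to $\mathcal A$, to $\ell$ and to the prior.*

**Corollary 3.5. [Equivalence]** *Suppose that the label set has polynomial size and that public unlabeled examples are available. Over any family of distributions, a class is agnostically learnable in polynomial time if and only if it is agnostically learnable in polynomial time with pure differential privacy. The same holds for proper learning.*

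A marginal $\mathcal D_{\mathcal X}$ is *generalized smooth* with respect to $\nu$ if $\mathcal D_{\mathcal X}(A)\le\vartheta(\nu(A))$ for all $A$, where $\vartheta$ is nondecreasing and tends to zero at zero. This is weaker than a bound on the $L_2$ norm. Blanchard, Shetty and Rakhlin [BSR26, §6] ask whether oracle-efficient private learning is possible under generalized smoothness.

**Theorem 3.6. [Generalized Smoothness]** *Let $\mathcal H$ be a binary class of VC dimension $v\ge1$ with an ERM oracle, and choose $\sigma\in(0,1]$ with $\vartheta(\sigma)<\alpha/12$. There is an $\varepsilon$-DP proper learner that has excess error at most $\alpha$, with probability at least $1-\beta$, whenever the marginal is generalized smooth as above. It uses*
$$O\Big(\frac{v^2}{\alpha^4}\Big(\frac1{\alpha^2}+\frac1{\alpha\varepsilon}\Big)\log\frac v{\sigma\alpha\beta}\Big)$$
*private examples, and $\mathrm{poly}(v,\sigma^{-1},\alpha^{-1},\varepsilon^{-1},\log(1/\beta))$ oracle calls and draws from $\nu$.*

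## 4 Sample Complexity Analysis

The analysis rests on two lemmas. The first produces a public distinguisher. The second bounds how many distinguishers can be needed.

### 4.1 Proof Sketch of Theorem 3.2

**Step 1. Replacing private records by public points.** Call a random list $C$ a *$(\tau,\beta)$-cover* of a random variable $B$ if it misses each fixed set $A$ satisfying $\Pr[B\in A]\ge\tau$ with probability at most $\beta$.

**Lemma 4.1. [Private Substitution]** *Suppose that changing any one of the first $r$ slots changes $\Psi$ by at most $\Delta>0$.*

*(i) For any fixed lists, $\mathsf{Subst}$ is $(2r\eta\Delta/k)$-DP with respect to replacing one block.*

*(ii) Suppose that the lists are independent of each other and of the blocks, and that each $C_i$ is a $(\tau,\frac\beta{4r})$-cover of $B_i$. Let $\Lambda=\ln(4rK/\beta)$. With probability at least $1-\beta$, the output satisfies*
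$$\mathbb E_{B_{r+1}}\Psi(b_1,\dots,b_r,B_{r+1})\ \ge\ \mathbb E\Psi-r\tau\Delta-\frac{r\Lambda}\eta-\sqrt{\frac{2(r\Delta^2+1)r\Lambda}k},$$
*where $B_{r+1}$ on the left is a fresh draw.*

**Corollary 4.2.** *With the parameters (3.1), $\mathsf{Subst}$ is $\varepsilon$-DP. Suppose also that each list consists of independent draws from a distribution under which its slot has a density of $L_2$ norm at most $\rho$. Then $\mathbb E_{B_{r+1}}\Psi(b_1,\dots,b_r,B_{r+1})\ge\mathbb E\Psi-a$ with probability at least $1-\beta$.*

With high probability, a test returns $\top$ only if its gap is at least $6\gamma$. Corollary 4.2 then gives $\phi(\mathcal D)-\phi(P_y)\ge4\gamma$.

**Step 2. Bounding the number of updates.** Step (d) shifts $\phi$ so that it is positively correlated with $w$ but not with $y_+$. The next lemma is the perceptron form of the update bound in [Huh26]. It also shows that the positive part of the sketch keeps enough mass for rejection sampling.

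**Lemma 4.3. [Update Bound]** *Assume (2.1). Let $y_0=1$ and $y_j=y_{j-1}+\psi_j$, where*
$$|\psi_j|\le1,\qquad\langle w,\psi_j\rangle\ge\gamma,\qquad\langle(y_{j-1})_+,\psi_j\rangle\le0\qquad\text{for }j\in[u].$$
*Then $u+1\le\rho^2/\gamma^2$ and $\mathbb E_\mu(y_u)_+/(u+1)\ge\gamma^2/\rho^2$.*

Hence the batches are never exhausted, and each round ends with all its tests passed. Adjacent hybrids then differ by at most $10\gamma=\alpha/m$.

## 5 Replicability Guarantee

An algorithm is *$\xi$-replicable* [ILPS22] if two runs on independent datasets, with shared internal randomness, give the same output with probability at least $1-\xi$. For general statistical tasks, efficient private algorithms need not have efficient replicable counterparts, under cryptographic assumptions [BGH+23]. For learning over dense distributions, we show that they do. Here the draws from $\mu$ count as internal randomness, as they do when the prior has a known sampler.

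**Theorem 5.1. [Replicability]** *The algorithm of Theorem 3.4 can be made $\xi$-replicable, with the same privacy and accuracy, using*
$$M=\tilde O\Big(\frac{m^5}{\alpha^2\xi^2}+\frac{m^3}{\alpha\varepsilon}\Big)$$
*examples and polynomially many calls. Here $\tilde O$ hides powers of $\log(m\rho/(\alpha\beta\xi))$.*

The proof is in Appendix C. Thus, under any efficiently samplable marginal, agnostic classification is solvable in polynomial time if and only if it is so solvable with both pure privacy and replicability.

## 6 Discussion and Limitations

Over dense distributions, privacy costs only a polynomial factor in time and data for any learner with a bounded loss. Running many learners adds only a logarithmic cost in data.

We do not claim that the exponents in $m$ are optimal, and it is open whether a black-box reduction can have nearly linear sample overhead. Our running time is polynomial in the number of labels, so exponentially large label sets require a better prior. A prior given by public data must supply polynomially many samples. Finally, $P_t$ is guaranteed to be accurate only for the query $F_t$. It may be far from $\mathcal D$ in total variation, and a new algorithm must be submitted before its results on synthetic data can be trusted.

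## Appendix A. Proofs of the Learning Results

**Proof of Theorem 3.4.** Take $r=m+1$, slots $(\omega,X_1,\dots,X_m,X_{m+1})$ with $X_j\sim\mathcal D$, and
$$\Psi=1-\ell\big(\mathcal A(X_1,\dots,X_m;\omega),X_{m+1}\big).$$
Draw the first list from the distribution of $\omega$ and the others from $\mu$. Run $\mathsf{Subst}$ with error $\alpha$ and failure probability $\beta$ to obtain $(\omega,z_1,\dots,z_m)$. Return $h=\mathcal A(z_1,\dots,z_m;\omega)$.

Each record lies in one block, so Corollary 4.2 and post-processing give privacy. With the substituted values, the expectation of $\Psi$ over the last slot is $1-L_{\mathcal D}(h)$. Also $\mathbb E\Psi=1-\mathbb E\,L_{\mathcal D}(\mathcal A(X;\omega))$. Corollary 4.2 therefore gives the loss bound. The algorithm uses $(m+1)k$ records, $mK$ prior draws and $rKk$ evaluations of $\Psi$. Substituting (3.1) completes the proof. ∎

**Proof of Corollary 3.5.** Choose the non-private learner to have excess loss at most $\alpha/3$ with probability at least $1-\alpha/3$. Its expected excess loss is then at most $2\alpha/3$. Apply Theorem 3.4 with error $\alpha/3$ and the prior of §2.2, for which $\rho^2=|\mathcal Y|$. The final hypothesis is an output of the given learner, so properness is preserved. Conversely, a non-private learner can produce unlabeled examples by discarding labels and then run the private learner. ∎

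**Proof of Theorem 3.6.** Write $L_X(h)$ for the empirical error of $h$ on a tuple $X$. Take $r=m$, with slots $X_1,\dots,X_m\sim\mathcal D$ and last slot $W\sim\mathcal D^m$. Set
$$\Psi(X,W)=1-\sup_{h\in\mathcal H}|L_X(h)-L_W(h)|.$$
We may take $\Delta=1/m$. If $\overline W$ denotes $W$ with its labels flipped, then $L_W-L_X=1-(L_X+L_{\overline W})$. One ERM call on $X\cup\overline W$ therefore maximizes $L_W-L_X$. A second call handles the other sign.

The VC bound states that $\mathbb E\sup_h|L_X(h)-L_{\mathcal D}(h)|=O(\sqrt{v/m})$ [Ver18, Theorem 8.3.23]. Hence $\mathbb E\Psi\ge1-\alpha/4$ for some $m=O(v/\alpha^2)$.

Let $\tau=\alpha/12$. Form each list from $\lceil\sigma^{-1}\ln(4m/\beta)\rceil$ draws from $\nu$, each included with both labels. If $\mathcal D(A)\ge\tau$, the projection of $A$ onto $\mathcal X$ has $\mathcal D_{\mathcal X}$-mass at least $\tau>\vartheta(\sigma)$. Its $\nu$-mass thus exceeds $\sigma$. So each list is a $(\tau,\frac\beta{4m})$-cover.

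Let $\Lambda$ be as in Lemma 4.1. Set $\eta=12m\Lambda/\alpha$ and $k=\lceil576m\Lambda(\alpha^{-2}+(\alpha\varepsilon)^{-1})\rceil$. The privacy parameter is $2\eta/k\le\varepsilon$, and each of the three error terms in the lemma is at most $\alpha/12$. With probability at least $1-\beta$, the output tuple $z$ therefore satisfies, by Jensen's inequality,
$$\sup_h|L_z(h)-L_{\mathcal D}(h)|\le\mathbb E_W\sup_h|L_z(h)-L_W(h)|\le\alpha/2 .$$
ERM on $z$ then has excess error at most $\alpha$. The algorithm uses $2mk$ private examples and $2mKk+1$ oracle calls. ∎

## Appendix B. Proof of the Guarantees of $\mathcal M_{\mathsf{Syn}}$

### B.1 Proofs of Theorems 3.1 and 3.2

For $u<U$, *epoch $u$* is the part of the execution during which the counter equals $u$.

Fix the history before an epoch and the analyst's coins. Until the first $\top$, the mechanism publishes the same sketch in every round. The tests in the epoch are therefore a prefix of a fixed sequence, namely the one that would occur if all answers were $\bot$. This sequence has at most $2mT$ tests and does not depend on $S_u$ or $S'_u$.

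**Proof of Theorem 3.2.**

**Step 1. Privacy.** Two neighboring datasets differ in one batch. Fix the analyst's coins and the history before that batch is first used.

If the batch is $S_u$, also fix the coins and synthetic draws for every test in the sequence above. Each statistic then has sensitivity $2/k_1$. The batch affects the execution only through the position of the first $\top$, if any, and this position is $\varepsilon$-DP.

If the batch is $S'_u$, fix the lists, coins and synthetic draws used in step (c). The batch affects the execution only through the output of $\mathsf{Subst}$, which is $\varepsilon$-DP by Corollary 4.2.

In both cases, the rest of the interaction is post-processing.

**Step 2. The good event.** Conditional on the preceding history, each of the following statements fails in a given epoch with probability at most $\beta'$.

1. *Every submitted statistic is within $\gamma$ of its gap.* Each statistic in the fixed sequence is an average of $k_1$ independent variables in $[-1,1]$. Hoeffding's inequality and a union bound give failure probability at most $4mTe^{-k_1\gamma^2/2}\le\beta'$.
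2. *The noise in every comparison is at most $\gamma$.* This follows from (2.2), since $16\ln(4mT/\beta')/(\varepsilon k_1)\le\gamma$.
3. *If step (c) is reached, then $\phi(\mathcal D)-\phi(P_y)\ge g(f,i)-2\gamma$.* The batch $S'_u$ is independent of $(f,i,y)$, so Corollary 4.2 applies. By (3.2), the expectation over the last slot after substitution is $\frac12(1+\phi(\mathcal D)-\phi(P_y))$.
4. *If step (d) is reached, then $|\hat p-\phi(P_y)|\le\gamma$.* This is Hoeffding's inequality.

There are at most $U$ epochs, so all these statements hold with probability at least $1-4U\beta'=1-\beta$. Assume from now on that they do.

By statements 1 and 2, the answer $\bot$ implies $g(f,i)\le10\gamma$, and the answer $\top$ implies $g(f,i)\ge6\gamma$. Put $c=\hat p+2\gamma$. By statements 3 and 4, every update satisfies
$$\phi(P_y)+\gamma\ \le\ c\ \le\ \phi(P_y)+3\gamma\ \le\ \phi(\mathcal D)-\gamma .\tag{B.1}$$
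In particular $0\le c<1$, so the added function is $\psi=\phi-c$, and $|\psi|\le1$.

**Step 3. The batches are not exhausted.** We show by induction that every update meets the hypotheses of Lemma 4.3. Suppose that the first $u$ updates do, and consider the next one.

By the lemma, each trial of the sampler accepts with probability at least $\gamma^2/\rho^2$. All $R$ trials thus fail with some probability $\zeta\le e^{-R\gamma^2/\rho^2}\le\gamma$. Let $\overline P$ have density $y_+/\mathbb E_\mu y_+$ with respect to $\mu$. Then $P_y=(1-\zeta)\overline P+\zeta\mu$, so (B.1) gives
$$\phi(\overline P)\le\phi(P_y)+\gamma\le c.$$
Consequently,
$$\langle y_+,\psi\rangle=(\mathbb E_\mu y_+)\big(\phi(\overline P)-c\big)\le0,\qquad\langle w,\psi\rangle=\phi(\mathcal D)-c\ge\gamma .$$
This completes the induction. Lemma 4.3 now gives $u+1\le\rho^2/\gamma^2\le U$ throughout the execution.

**Step 4. Accuracy and sample size.** Since $u<U$ always holds, each round ends with all $2m$ tests returning $\bot$ for the published sketch. Both $F_t$ and $1-F_t$ are tested, so
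$$|H_{i-1}(F_t,P_t)-H_i(F_t,P_t)|\le10\gamma=\alpha/m\qquad\text{for all }i\in[m].$$
Summing these inequalities proves accuracy.

The sample size is $M=Um(k_1+k_2)$. Here $U=O(\rho^2m^2/\alpha^2)$ and
$$k_1+k_2=O\Big(\Big(\frac{m^2}{\alpha^2}+\frac m{\alpha\varepsilon}\Big)\Big(m^2\log\frac{m\rho}{\alpha\beta}+\log T\Big)\Big),$$
which gives the stated bound. ∎

**Proof of Theorem 3.1.** Each stored function needs one evaluation of a past query, since its coins and its other arguments are fixed. Evaluating $y$ thus takes at most $U$ query evaluations, which gives the bound for the sampler.

Step (b) runs at most $T+U$ times. Each test uses at most $mk_1$ synthetic draws and $2k_1$ further evaluations. Steps (c) and (d) run at most $U$ times. Step (c) uses at most $m(K+k_2)$ synthetic draws, $mK$ prior draws and $2mKk_2$ further evaluations. Step (d) uses $\lceil\gamma^{-2}\ln(2/\beta')\rceil$ synthetic draws and evaluations. Multiplying these bounds proves the theorem. ∎

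### B.2 Proofs of the Technical Lemmas

**Proof of Lemma 4.1.** (i) Fix $b_{<i}$ and replace one block. The average score of a candidate $b$ changes by some amount $e(b)$, where $|e(b)-e(b')|\le2\Delta/k$ for all $b,b'$. The probability of choosing $b$ is multiplied by $\exp(\eta e(b))$ divided by a weighted average of the values $\exp(\eta e(b'))$. This factor lies between $\exp(-2\eta\Delta/k)$ and $\exp(2\eta\Delta/k)$. Multiplying over the $r$ choices proves (i).

(ii) For a sequence $b=(b_1,\dots,b_r)$ and $0\le i\le r$, define
$$V_i=\frac1k\sum_{j=1}^k\Psi(b_{\le i},B^j_{i+1},B^j_{>i+1}),\qquad\widetilde V_i=\frac1k\sum_{j=1}^k\mathbb E_{B'}\Psi(b_{\le i},B',B^j_{>i+1}),$$
where $B'$ is a fresh copy of $B_{i+1}$. We must bound $\widetilde V_r$ from below. We use the identity
$$\widetilde V_r=V_0+\sum_{i=1}^r(V_i-\widetilde V_{i-1})-G(b),\qquad G(b)=\sum_{i=0}^r(V_i-\widetilde V_i).\tag{B.2}$$
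Let $t=\sqrt{(r\Delta^2+1)r\Lambda/(2k)}$.

**Claim 1.** *With probability at least $1-\beta/4$, we have $V_0\ge\mathbb E\Psi-t$.*

Hoeffding's inequality bounds the failure probability by $e^{-2kt^2}\le e^{-\Lambda}\le\beta/4$.

**Claim 2.** *With probability at least $1-\beta/2$, the output satisfies $V_i-\widetilde V_{i-1}\ge-\tau\Delta-\Lambda/\eta$ for all $i\in[r]$.*

Condition on the blocks, the earlier lists and $b_{<i}$. Let $s(x)$ be the average score of a candidate $x$ at step $i$. The values of $s$ lie in an interval of length $\Delta$, and $\mathbb E\,s(B_i)=\widetilde V_{i-1}$ for a fresh $B_i$.

Put $\theta=\widetilde V_{i-1}-\tau\Delta$ and $A=\{x:s(x)\ge\theta\}$. We check that $\Pr[B_i\in A]\ge\tau$. This is clear if $A$ is the whole space. Otherwise $s\le\theta+\Delta$ everywhere, so
$$\theta+\tau\Delta=\mathbb E\,s(B_i)\le\theta+\Delta\Pr[B_i\in A].$$

The list $C_i$ is independent of $A$, so it meets $A$ except with probability $\beta/(4r)$. Given the list, the chosen score falls more than $\Lambda/\eta$ below the best score with probability at most $Ke^{-\Lambda}=\beta/(4r)$. A union bound over $i$ proves the claim.

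**Claim 3.** *With probability at least $1-\beta/4$, we have $G(b)\le t$ for every $b\in C_1\times\dots\times C_r$.*

Condition on the lists and fix one such $b$. Reveal the variables $B^j_i$ one at a time, in decreasing order of $i$. The quantity $G(b)$ is the sum, over $0\le i\le r$ and $j\in[k]$, of the terms
$$\frac1k\Big(\Psi(b_{\le i},B^j_{i+1},B^j_{>i+1})-\mathbb E_{B'}\Psi(b_{\le i},B',B^j_{>i+1})\Big).$$
Each term is determined when $B^j_{i+1}$ is revealed, and it has mean zero given the variables revealed earlier. Its conditional range has length at most $\Delta/k$ if $i<r$, and at most $1/k$ if $i=r$. The Azuma–Hoeffding inequality gives
$$\Pr[G(b)>t]\le\exp\Big(-\frac{2kt^2}{r\Delta^2+1}\Big)=e^{-r\Lambda}\le\frac\beta{4K^r}.$$
A union bound over the $K^r$ transcripts proves the claim.

Substituting the three claims into (B.2) gives $\widetilde V_r\ge\mathbb E\Psi-r\tau\Delta-r\Lambda/\eta-2t$ with probability at least $1-\beta$. ∎

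**Proof of Corollary 4.2.** Take $\Delta=1$. The privacy parameter is $2r\eta/k=6r^2\Lambda/(ak)\le\varepsilon$.

Suppose that a list is drawn from $\nu$. By Cauchy–Schwarz, $\Pr[B_i\in A]\le\rho\sqrt{\nu(A)}$. A set with $\Pr[B_i\in A]\ge\tau$ is therefore missed with probability at most $e^{-K\tau^2/\rho^2}\le\beta/(4r)$, and Lemma 4.1(ii) applies. Its first two error terms equal $a/3$. The third is at most $2r\sqrt{\Lambda/k}\le a/3$. ∎

**Proof of Lemma 4.3.** For real $a$ and $b$, we have $((a+b)_+)^2\le(a_++b)^2$. Hence
$$\|(y_j)_+\|^2\le\|(y_{j-1})_+\|^2+2\langle(y_{j-1})_+,\psi_j\rangle+\|\psi_j\|^2\le\|(y_{j-1})_+\|^2+1,$$
and so $\|(y_u)_+\|^2\le u+1$. Since $w\ge0$ and $\langle w,1\rangle=1\ge\gamma$,
$$(u+1)\gamma\le\langle w,y_u\rangle\le\langle w,(y_u)_+\rangle\le\rho\|(y_u)_+\|\le\rho\sqrt{u+1}.$$
This proves the first assertion. For the second, $(y_u)_+\le u+1$ pointwise, and the same chain of inequalities gives
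$$\frac{\mathbb E_\mu(y_u)_+}{u+1}\ge\frac{\|(y_u)_+\|^2}{(u+1)^2}\ge\frac{\gamma^2}{\rho^2}.\qquad∎$$

## Appendix C. Proof of Theorem 5.1

Implement each choice in $\mathsf{Subst}$ by adding independent standard Gumbel noise to $\eta$ times each average score and taking the maximizer. This gives exactly the probabilities in Algorithm 1. The lists and the noise are part of the shared randomness.

Keep $r$, $K$ and $\eta$ as in the proof of Theorem 3.4, and put $\kappa=\xi/(8r\eta)$. Increase $k$, if necessary, so that $2k\kappa^2\ge\ln(8rK/\xi)$. Condition (3.1) still holds, so privacy and accuracy are preserved. The sample size $(m+1)k$ is as stated.

Consider an *ideal run* that uses the same lists and noise but replaces every average score by its population value. Its choices $b^*_1,\dots,b^*_r$ do not depend on the blocks. By Hoeffding's inequality, all $rK$ empirical scores along this run are within $\kappa$ of their population values, except with probability $2rKe^{-2k\kappa^2}\le\xi/4$.

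Fix a step of the ideal run, and let $s_1,\dots,s_K$ be its scores multiplied by $\eta$. Entry $j$ wins by a margin greater than $x\ge0$ with probability
$$\frac{e^{s_j-x}}{e^{s_j-x}+\sum_{l\ne j}e^{s_l}}\ \ge\ e^{-x}\frac{e^{s_j}}{\sum_le^{s_l}} .$$
Summing over $j$ shows that the winning margin is at most $x$ with probability at most $1-e^{-x}\le x$. All $r$ margins therefore exceed $2\eta\kappa$, except with probability $2r\eta\kappa=\xi/4$.

When both events hold, induction on the step shows that the actual run makes the ideal choices. Each of two runs on independent datasets thus agrees with the same ideal run, except with probability $\xi/2$. The returned hypothesis is determined by these choices, so the algorithm is $\xi$-replicable. ∎

## Appendix D. A Lower Bound on Black-box Running Time

**Proof of Proposition 3.3.** Let $\mu$ be uniform on $[N]$, where $N=48M/\lambda$. For a set $A\subseteq[N]$ of size $\lambda N$, let $\mathcal D$ be uniform on $A$. This distribution is $\lambda$-dense in $\mu$. Hypotheses are points of $[N]$, and $\ell(h,z)=\mathbf 1\{h\notin A\}$. The learner that returns its single example has loss zero.

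Consider a private algorithm with output $h$ that makes at most $Q$ oracle calls. We may assume $Q\le1/\lambda$, so that $M+Q\le N/2$.

Fix $A$. If the $j$th sample $S_j$ is replaced by an independent draw, the output equals $S_j$ with probability at most $1/(\lambda N)$. Privacy and a union bound over $j$ give
$$\Pr[h\in S]\le M\Big(\frac e{\lambda N}+\frac1{16M}\Big)\le\frac18 .$$
Hence $h\in A\setminus S$ with probability at least $3/8$.

Now choose $A$ uniformly, and count the output as one more oracle call. Condition on $S$ and on no point of $A\setminus S$ having been queried so far. The remaining elements of $A$ then form a uniformly random subset of the unqueried points outside $S$. The next call thus finds one with probability at most $\lambda N/(N-M-Q)\le2\lambda$. It follows that $2\lambda(Q+1)\ge3/8$, which is the claimed bound. ∎
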